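\documentclass[a4paper,11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[english]{babel}

\newcommand{\cf}{{\mathcal F}}
\newcommand{\cg}{{\mathcal G}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\t}{\theta}
\newcommand{\ts}{\theta^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{{\bf 1}_{\{#1\}}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The cost of learning in adaptive Monte-Carlo procedures:\\
exact constants for quadratic problems in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
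\maketitle

\begin{abstract}
  An adaptive Monte Carlo procedure estimates an expectation while a stochastic
  gradient algorithm looks for the parameter of minimal variance. When a single
  evaluation per sample serves both purposes, the second order term of the
  variance is given by the Lai--Robbins cost, or regret, of the algorithm. In
  fixed dimension $d$, this cost can be brought down to the value obtained with
  the optimal matrix gain. We prove that this is impossible as long as $\log n$
  is small compared with $d$, where $n$ is the number of samples. Let the
  variance be quadratic, with a Gaussian Wigner Hessian of limiting spectrum
  $[\mu,L]$, and let the gradients carry an additive $\cn(0,\sigma^2I)$ noise.
  Then every procedure driven by these gradients alone costs at least
  $(1-o(1))\,\sigma^2 d\log n/(2\sqrt{\mu L})$, and a Robbins--Monro algorithm
  corrected by the running mean of the gradients attains this constant. We
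  deduce the exact minimax constant of a class of quadratic problems. In the
  same regime, the smallest achievable worst case loss against the optimal
  matrix gain is of order $\sqrt{L/\mu}$, whereas scalar gains $a/n$ lose a
  factor of order $L/\mu$. With random truncations, our upper bound extends to
  non quadratic variances under local assumptions.
\end{abstract}

\section{Introduction}

Many variance reduction techniques provide a family of unbiased estimators of
one expectation,
\[
  \E(Z)=\E(H(\t,X)),\qquad v(\t)=\Var(H(\t,X))<\infty,\qquad \t\in\R^d,
\]
together with a representation $\nabla v(\t)=\E(U(\t,X))$ of the gradient of the
variance. The minimiser $\ts$ of $v$ can then be learnt during the simulation.
Following Arouna~\cite{arouna}, Lapeyre and Lelong~\cite{LL} proved under local
assumptions that this learning is free to first order: if the parameters converge
to $\ts$, the Monte Carlo estimator is asymptotically normal with variance
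$v(\ts)$.

Their work ends on a dilemma, which the central limit theorem does not see. In
their examples, $H(\t,X)$ and $U(\t,X)$ can be obtained from one evaluation of the
payoff, provided that both are taken at the same $\t$. A Robbins--Monro algorithm
therefore runs at the speed of a crude Monte Carlo method, but its performance
depends heavily on its gain. Averaging the iterates reduces this dependence, but
then $H$ and $U$ are needed at different parameters and the work is doubled. In
this work, we ask how well one can do with a single evaluation, when the rule
which produces the parameters is arbitrary.

\paragraph{Procedures with a single evaluation}

Let $(X_n)_{n\ge1}$ be independent copies of $X$ and let $\omega$ be an
independent random seed.

\begin{algo}[General procedure]
  \label{algo:general}
  For $n\ge0$, choose $\t_n$ as any Borel function of
  $(\omega,U_1,\dots,U_n)$, where $U_i=U(\t_{i-1},X_i)$. The estimator is
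  $\xi_n=\frac1n\sum_{i=1}^nH(\t_{i-1},X_i)$.
\end{algo}
The word \emph{procedure} always refers to Algorithm~\ref{algo:general}. No limit
is put on memory or on computation. Since the terms of $\xi_n-\E(Z)$ are
martingale increments,
\begin{equation}
  \label{cost}
  \Var(\xi_n)=\frac{v(\ts)}{n}+\frac{\E(R_n)}{n^2},\qquad
  R_n=\sum_{i=0}^{n-1}\big(v(\t_i)-v(\ts)\big),
\end{equation}
whenever $\E(R_n)<\infty$. The whole price of learning is thus contained in
$R_n$, which we call the \emph{cost}, after Lai and Robbins~\cite{LR}. It is also
the regret of online optimisation~\cite{HAK}. Ryu and Boyd~\cite{RB} bounded its
mean by $O(\sqrt n)$ for adaptive importance sampling. When the Hessian
$A=\nabla^2v(\ts)$ is non degenerate, the right order is $\log n$, and the effect
of tuning lies in the constant.

Let $\Sigma$ be the covariance matrix of $U(\ts,X)$. The Robbins--Monro algorithm
with the optimal matrix gain $A^{-1}/n$ has a cost equivalent to $c_\star\log n$,
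where
\begin{equation}
  \label{cstar}
  c_\star=\tfrac12\tr(A^{-1}\Sigma).
\end{equation}
This constant can be reached without knowing $A$ when $d$ is fixed and
$n\to\infty$, see~\cite{LR} for $d=1$ and Wei~\cite{wei} for $d>1$. Ces\`aro
averages also have the optimal asymptotic covariance~\cite{PJ}, but they are not
the points at which the gradients are drawn. Suppose now that one only knows
$\mu I\le A\le LI$, and put
\[
  \kappa=L/\mu,\qquad \rho(x)=\frac{(1+x)^2}{4x}.
\]
In a direction of curvature $\lambda>1/(2a)$, the scalar gain $a/n$ multiplies
the constant~\eqref{cstar} by $(a\lambda)^2/(2a\lambda-1)$, see~\cite{LR}. The
best choice of $a$ leaves a worst case factor $\rho(\kappa)$. Ge et
al.~\cite{GKKN} proved for least squares that the stochastic gradient algorithm,
with any sequence of steps below a stability threshold, loses a factor of order
$\kappa/\log\kappa$ at infinitely many times. These results concern one
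particular recursion.

Our main result, Theorem~\ref{thm:lower}, concerns all procedures. Let $v$ be
quadratic, let $A$ be a Gaussian Wigner matrix with limiting spectrum $[\mu,L]$,
let the noise be additive with law $\cn(0,\sigma^2I)$, and let $|\ts|^2$ be of
order $\sigma^2d$. If $n\to\infty$ and $\log n=o(d)$, then, with probability
tending to one,
\begin{equation}
  \label{intro-lower}
  R_n\ \ge\ (1-o(1))\,\frac{\sigma^2d}{2\sqrt{\mu L}}\,\log n
  \ =\ (1-o(1))\,\rho(\sqrt\kappa)\,c_\star\log n .
\end{equation}
As $\rho(\sqrt\kappa)>1$ for every $\kappa>1$, the constant of Lai, Robbins and
Wei cannot be approached before a number of samples exponential in the dimension.
This exponential time scale is the right one
(Proposition~\ref{prop:horizon}).

\paragraph{Averaging the gradients}

The bound~\eqref{intro-lower} is attained by a recursion which stores two
vectors.

\begin{algo}[Robbins--Monro with averaged gradients]
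  \label{algo:avg}
  Fix $a,\ell>0$ with $2a\ell<1$ and put $b=\frac1{4\ell}-\frac a2>0$. Starting
  from $\t_0\in\R^d$ and $m_0=0$, compute
  \begin{equation}
    \label{rec}
    \t_n=\t_{n-1}-\frac1n\,(aU_n+b\,m_{n-1}),\qquad
    m_n=m_{n-1}+\frac1n\,(U_n-m_{n-1}).
  \end{equation}
\end{algo}
Here $m_n$ is the mean of $U_1,\dots,U_n$, and $\ell$ plays the role of a strict
lower bound on the curvature. The choice $a=1/\sqrt{\mu L}$,
$\ell=\mu L/(\mu+L)$ gives equality in~\eqref{intro-lower}. In the same regime,
this leads to the exact minimax constant of a class of quadratic problems
(Theorem~\ref{thm:minimax}). It also shows that the best worst case factor over
all Hessians with spectrum in $[\mu,L]$ lies between $\rho(\sqrt\kappa)$ and
$\kappa/\sqrt{2\kappa-1}$ (Corollary~\ref{cor:ratio}). For linear rules with
deterministic coefficients, the lower bound $\rho(\sqrt\kappa)$ already holds in
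dimension one (Corollary~\ref{cor:linear}). So no such combination of gains,
momentum and averaging can remove the dilemma of~\cite{LL}. These lower bounds
treat $U$ as a black box. They do not cover methods which obtain estimates of the
Hessian from the structure of a particular model.

The factor $\sqrt\kappa$ is familiar from noiseless optimisation~\cite{NY}, where
Simchowitz~\cite{sim} and Braverman et al.~\cite{BHSW} proved lower bounds for
randomised algorithms by means of random matrices, and where Pedregosa and
Scieur~\cite{PS} designed methods which are optimal for a given spectral
distribution. From~\cite{sim,BHSW} we take the idea that a random matrix remains
random on the subspace which has not been queried. Here $n$ may be exponentially
larger than $d$, so that no such subspace is left, and the main work is to find a
substitute for it. For the final error of a stochastic method, $\sqrt\kappa$ only
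governs a transient phase, see Jiang and Pananjady~\cite{JP}. For the cost, it
multiplies the leading term.

We claim no novelty for the shape of~\eqref{rec}. It is a version with decreasing
steps of quasi-hyperbolic momentum~\cite{MY}, and momentum with a memory
proportional to $n$ appears in~\cite{DANA}. For $a=0$ one would obtain a
stochastic heavy ball of the kind studied by Gadat, Panloup and
Saadane~\cite{GPS}, who observed that the best calibration of their algorithm
depends on the unknown Hessian. Trade-offs between speed and noise amplification
for constant steps are studied in~\cite{MRJ,VSL}. Our contribution on this side is
the optimality of~\eqref{rec} among all procedures.

Section~\ref{sec-lower} proves the lower bound. Section~\ref{sec-upper} bounds the
cost of Algorithm~\ref{algo:avg}, first for quadratic problems and then under
local assumptions. Section~\ref{sec-appl} puts the two together.

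\section{A lower bound for all procedures}
\label{sec-lower}

\textsc{Notations}:
\begin{itemize}
  \item We write $x\cdot y$ and $|x|$ for the Euclidean scalar product and norm,
    and $x^\top$ for the transpose.
  \item For a matrix, $\norm{\cdot}$ is the operator norm and $\norm{\cdot}_F$ the
    Frobenius norm. Symmetric matrices are ordered as quadratic forms.
  \item A GOE matrix is a symmetric $d\times d$ matrix $W$ with density
    proportional to $\exp(-\frac d4\tr W^2)$. Its spectral distribution tends to
    the semicircle law on $[-2,2]$.
\end{itemize}

A \emph{quadratic problem} $(A,\ts,\Sigma)$, with $A>0$ and $\Sigma\ge0$, is one
for which
\begin{equation}
  \label{quad}
  v(\t)=v(\ts)+\tfrac12(\t-\ts)\cdot A(\t-\ts),\qquad
  U(\t,X)=A(\t-\ts)+\Sigma^{1/2}G,
\end{equation}
with $G$ standard normal in $\R^d$. For instance, one may take $X=(G^0,G)$
standard normal in $\R^{1+d}$ and $H(\t,X)=\E(Z)+\sqrt{v(\t)}\,G^0$.

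Given $0<\mu<L$, $\sigma>0$ and $\beta\in\R^d$, the \emph{Wigner problem} is
defined by
\begin{equation}
  \label{wigner}
  A=\frac{L+\mu}{2}\,I+\frac{L-\mu}{4}\,W,\qquad U(\t,X)=A\t-\beta+\sigma G,
\end{equation}
where $W$ is a GOE matrix, drawn once and independently of $\omega$ and of the
samples. On the event $\{A>0\}$, this is the quadratic problem
$(A,A^{-1}\beta,\sigma^2I)$. A procedure may depend on $\mu,L,\sigma,\beta$ and on
the horizon. Only $W$ is hidden from it. If $\nu$ denotes the semicircle law on
$[\mu,L]$, the classical formula for its Stieltjes transform reads
\begin{equation}
  \label{stieltjes}
  \int\frac{\nu(d\lambda)}{\lambda-x}
  =\frac{4}{(\sqrt{L-x}+\sqrt{\mu-x})^2},\qquad x<\mu .
\end{equation}
Throughout this section, we put
\[
  q=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu},\qquad
  c=q+\frac1q=\frac{2(L+\mu)}{L-\mu},\qquad c'=\frac{2+c}{2}\in(2,c).
\]

\subsection{Two inequalities for a partially observed Wigner matrix}

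The integrals of $(c+x)^k$ against the semicircle law on $[-2,2]$, for
$k=1,-1,-2$, are
\[
  M_1=c,\qquad M_{-1}=q,\qquad M_{-2}=\frac{q^2}{1-q^2}.
\]
The second comes from~\eqref{stieltjes} and the third follows by differentiating
with respect to $c$.

\begin{proposition}
  \label{prop:iso}
  For every $\eta>0$ there is $\alpha_1>0$ such that the following holds for $d$
  large enough. Let $W'$ be a GOE matrix, let $B=cI+W'$, and let $\Pi$ be a
  deterministic orthogonal projection of rank at most $\alpha_1d$. With
  probability at least $1-e^{-\alpha_1d}$,
  \begin{equation}
    \label{iso}
    \norm{W'}\le c'\qquad\text{and}\qquad
    \norm{\Pi(B^k-M_kI)\Pi}\le\eta\quad\text{for }k=1,-1,-2 .
  \end{equation}
\end{proposition}
\begin{proof}
  By \cite[Theorem II.11]{DS},
  \begin{equation}
    \label{edge}
    \P(\norm{W'}>2+x)\le2e^{-dx^2/4},\qquad x>0 .
  \end{equation}
  Fix $k$ and let $f$ be a bounded Lipschitz function equal to $(c+x)^k$ on
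  $[-c',c']$. By Wigner's theorem and Gaussian concentration
  \cite[Theorems 2.1.1 and 2.3.5]{AGZ}, the probability that
  $|\frac1d\tr f(W')-M_k|>\eta/4$ is exponentially small in $d$. For a fixed unit
  vector $u$, orthogonal invariance shows that
  $u\cdot f(W')u-\frac1d\tr f(W')$ has the same law as if $u$ were uniform on the
  sphere and independent of $W'$. It is then a centred Lipschitz function of $u$,
  to which L\'evy's concentration inequality applies. Hence there is $\gamma>0$
  such that, for $d$ large and every unit vector $u$,
  \[
    \P\big(|u\cdot f(W')u-M_k|>\eta/2\big)\le e^{-\gamma d}.
  \]
  The unit sphere of the range of $\Pi$ has a $1/4$-net with at most
  $9^{\alpha_1d}$ points, and the norm of a symmetric operator on this range is at
  most twice the largest modulus of its quadratic form on the net. A union bound
  gives the result for $\alpha_1$ small.
\end{proof}

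We shall see that, given the past of a procedure, $W$ has the
form~\eqref{post} below. The matrix $D$ is close to $0$ in the directions which
have been well measured and close to $I$ in the others. The next result bounds
from below what a query $\t$ costs, and from above how well it can be aligned with
the poorly measured part of $\ts$.

\begin{proposition}
  \label{prop:static}
  For every $\eps>0$ there is $\alpha>0$ such that the following holds for $d$
  large enough. Let $\Lambda=\mathrm{diag}(\Lambda^1,\dots,\Lambda^d)\ge0$,
  $D=(I+\Lambda)^{-1}$, a symmetric matrix $\bar W$ and vectors
  $\t,\beta\in\R^d$ be deterministic, with
  \begin{equation}
    \label{small}
    \tr(I-D)\le\alpha d,\qquad \norm{\bar W}_F^2\le3\alpha d .
  \end{equation}
  Let $W'$ be a GOE matrix and let $A=cI+W$, where
  \begin{equation}
    \label{post}
    W_{jk}=\bar W_{jk}+(1+\Lambda^j+\Lambda^k)^{-1/2}\,W'_{jk}.
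  \end{equation}
  Outside an event of probability at most $e^{-\alpha d}$, if $A>0$ then
  $\ts=A^{-1}\beta$ satisfies
  \begin{align}
    \label{pay}
    (\t-\ts)\cdot A(\t-\ts)&\ge(q-\eps)\;\t\cdot D\t,\\
    \label{angle}
    (\t\cdot D\ts)^2&\le(1-q^2+\eps)\,(\t\cdot D\t)\,(\ts\cdot D\ts).
  \end{align}
\end{proposition}
\begin{proof}
  Let $\eta\in(0,1/2]$. The constants hidden in $O(\cdot)$ only depend on $c$.

  \emph{Step 1: a subspace of small dimension.} Let $V$ be spanned by the basis
  vectors for which $\Lambda^j>\eta$, and $V'$ by the eigenvectors of $\bar W$
  whose eigenvalues exceed $\eta$ in modulus. By~\eqref{small},
  $\dim V\le2\alpha d/\eta$ and $\dim V'\le3\alpha d/\eta^2$. Put $u=D^{1/2}\t$
  and
  \[
    F=V+\bar WV+V'+\R u+\R\beta,\qquad \dim F\le7\alpha d/\eta^2+2 .
  \]
  Let $\Pi$ be the orthogonal projection on $F$ and $P=I-\Pi$. Take
  $\alpha=\alpha_1\eta^2/14$. For $d$ large, Proposition~\ref{prop:iso} applies to
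  $\Pi$, and we work on the event~\eqref{iso}. There, $B=cI+W'$ and $B^{-1}$ have
  norm $O(1)$.

  \emph{Step 2: we show that}
  \begin{equation}
    \label{key}
    \norm{PAD^{-1/2}-PB}=O(\eta).
  \end{equation}
  Let $Q$ be the diagonal projection on $V^\perp$. Then $P=PQ$ and
  $\norm{Q(D^{\pm1/2}-I)}\le\eta$, so that $\norm{cPD^{-1/2}-cP}\le c\eta$. As
  $\bar WV\subset F$ and $V'\subset F$, we have $P\bar W=P\bar WQ$ and
  $\norm{P\bar W}\le\eta$, so that $\norm{P\bar WD^{-1/2}}\le2\eta$. Finally, the
  entries of $(W-\bar W)D^{-1/2}$ are $(1+\Lambda^jD_{kk})^{-1/2}W'_{jk}$. On the
  rows kept by $Q$ we have $\Lambda^jD_{kk}\le\eta$, and the binomial series gives
  \[
    Q(W-\bar W)D^{-1/2}=QW'+\sum_{p\ge1}\binom{-1/2}{p}(Q\Lambda)^p\,W'D^p .
  \]
  The series has norm at most $c\sum_{p\ge1}\eta^p\le2c\eta$. Adding the three
  estimates proves~\eqref{key}.

  \emph{Step 3: proof of~\eqref{angle}.} Let $y=D^{1/2}\ts$. Since
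  $PAD^{-1/2}y=P\beta=0$, Equation~\eqref{key} gives $|PBy|=O(\eta)|y|$. The
  vector $f=\Pi By\in F$ therefore satisfies $|f|=O(|y|)$ and
  $|y-B^{-1}f|=O(\eta)|y|$. Both $u$ and $f$ belong to $F$, so~\eqref{iso} yields
  \[
    u\cdot y=q\,u\cdot f+O(\eta)|u||y|,\qquad
    |y|^2=\frac{q^2}{1-q^2}\,|f|^2+O(\eta)|y|^2 .
  \]
  By the Cauchy--Schwarz inequality,
  $(u\cdot y)^2\le(1-q^2+O(\eta))|u|^2|y|^2$.

  \emph{Step 4: proof of~\eqref{pay}.} Let $w=-q^{-1}PB^{-1}u$. By~\eqref{iso},
  $|\Pi B^{-1}u-qu|\le\eta|u|$, whence
  \begin{equation}
    \label{uw}
    |u-w-q^{-1}B^{-1}u|=O(\eta)|u| .
  \end{equation}
  We have $w=Pw$, $w\cdot\beta=0$, $|w|=O(|u|)$ and $|D^{1/2}w-w|\le\eta|w|$.
  Hence~\eqref{key} gives
  \[
    w\cdot A(\t-\ts)=w\cdot PAD^{-1/2}u=w\cdot Bu+O(\eta)|u|^2,\qquad
    w\cdot Aw=w\cdot Bw+O(\eta)|u|^2 .
  \]
  Using the positivity of $A$, and then~\eqref{uw} and~\eqref{iso}, we get
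  \begin{align*}
    (\t-\ts)\cdot A(\t-\ts)&\ge2\,w\cdot A(\t-\ts)-w\cdot Aw\\
    &=u\cdot Bu-(u-w)\cdot B(u-w)+O(\eta)|u|^2\\
    &=\big(M_1-q^{-2}M_{-1}+O(\eta)\big)|u|^2=(q+O(\eta))|u|^2 .
  \end{align*}
  It remains to choose $\eta$ small enough in terms of $\eps$ and $c$.
\end{proof}

\subsection{The cost of an arbitrary procedure}

\begin{theorem}[Lower bound on the cost]
  \label{thm:lower}
  Let $0<\mu<L$, $r>0$ and $\eps\in(0,1)$. There exist $\delta>0$ and $n_0$,
  depending only on these four numbers, with the following property. Assume that
  $n_0\le n\le e^{\delta d}$ and $|\beta|^2\ge r\sigma^2d$. For every procedure
  applied to the Wigner problem~\eqref{wigner}, with probability at least
  $1-e^{-\delta d}$, the matrix $A$ is positive definite and
  \[
    R_n\ge(1-\eps)\,\frac{\sigma^2d}{2\sqrt{\mu L}}\,\log n .
  \]
\end{theorem}
\begin{proof}
  We multiply $\t$ by $(L-\mu)/(4\sigma)$ and divide $U$ and $\beta$ by $\sigma$,
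  which multiplies $R_n$ by $(L-\mu)/(4\sigma^2)$. We may thus assume that
  $A=cI+W$, $\sigma=1$ and $|\beta|^2\ge rd$. The goal becomes
  \[
    R_n\ge(1-\eps)Kd\log n,\qquad
    K=\frac{L-\mu}{8\sqrt{\mu L}}=\frac{q}{2(1-q^2)} .
  \]
  Fix $\eps'\in(0,q^2/2)$ such that
  \begin{equation}
    \label{epsprime}
    \frac{q-\eps'}{2k}>(1-\eps)K,\qquad\text{where }k=1-q^2+\eps'<1,
  \end{equation}
  and let $\alpha$ be given by Proposition~\ref{prop:static} for $\eps'$. We
  choose $\delta$ first and $n_0$ afterwards. As $d\ge\delta^{-1}\log n_0$, we may
  assume that $d$ is large. Define
  \[
    \Lambda_i=\frac1d\sum_{j<i}\t_j\t_j^\top,\qquad D_i=(I+\Lambda_i)^{-1},\qquad
    g_i=\frac{\t_i\cdot D_i\t_i}{d},\qquad J_i=\sum_{j<i}g_j .
  \]
  As in the theory of stochastic regression~\cite{LW}, we use that
  $\det(I+\Lambda_{i+1})=(1+g_i)\det(I+\Lambda_i)$. This gives
  \begin{equation}
    \label{logdet}
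    \tr(I-D_i)\le\log\det(I+\Lambda_i)\le J_i .
  \end{equation}

  \emph{Step 1: the conditional law of $W$.} Let
  $\cg_i=\sigma(\omega,U_1,\dots,U_i)$ and
  \[
    Y_{j+1}=U_{j+1}-c\t_j+\beta=W\t_j+G_{j+1}.
  \]
  Since $\t_j$ is $\cg_j$-measurable, Bayes' formula shows that the density of $W$
  given $\cg_i$ is proportional to
  \[
    \exp\Big(-\frac d4\tr W^2-\frac12\sum_{j<i}|Y_{j+1}-W\t_j|^2\Big).
  \]
  In an orthonormal basis in which $\Lambda_i$ is diagonal, with entries
  $\Lambda_i^j$, the quadratic part of the exponent is
  $-\frac d4\sum_{j,l}(1+\Lambda_i^j+\Lambda_i^l)W_{jl}^2$. In this basis, the
  conditional law is therefore that of~\eqref{post}, with $\Lambda=\Lambda_i$ and
  $\bar W=\bar W_i=\E(W|\cg_i)$.

  As $1+\Lambda_i^j+\Lambda_i^l\le(1+\Lambda_i^j)(1+\Lambda_i^l)$, the conditional
  variances of the entries add up to at least
  $\frac1d(\tr D_i)^2\ge d-2\tr(I-D_i)$. Consequently,
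  \[
    \norm{\bar W_i}_F^2\le\E\big(\norm W_F^2\,\big|\,\cg_i\big)-d+2J_i .
  \]
  The variable $\frac d2\norm W_F^2$ is chi-squared with $d(d+1)/2$ degrees of
  freedom, so that $\E\exp(\norm W_F^2)=(1-4/d)^{-d(d+1)/4}\le e^{d+4}$ for $d$
  large. By the inequalities of Jensen and Markov,
  \[
    \P\Big(\E\big(\norm W_F^2\,\big|\,\cg_i\big)>(1+\alpha)d\Big)\le e^{4-\alpha d}.
  \]
  Outside this $\cg_i$-measurable event, the $\cg_i$-measurable condition
  $J_i\le\alpha d$ implies~\eqref{small}, in view of~\eqref{logdet}.

  We apply Proposition~\ref{prop:static} conditionally on $\cg_i$, with
  $\t=\t_i$, and take a union bound over $i<n$. Together with~\eqref{edge}, this
  provides an event $\Omega$ on which $\norm W\le c'$ and
  \begin{equation}
    \label{good}
    \text{for all }i<n\text{ with }J_i\le\alpha d,\quad
    \eqref{pay}\text{ and }\eqref{angle}\text{ hold for }(\t_i,D_i,\eps').
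  \end{equation}
  Its complement has probability at most
  $n(1+e^4)e^{-\alpha d}+2e^{-d(c'-2)^2/4}$, which is at most $e^{-\delta d}$ for
  $\delta$ small and $d$ large. We also impose $\delta\le\alpha q/(4K)$. The rest
  of the proof takes place on $\Omega$, where $(c-c')I\le A\le2cI$. We may assume
  that $R_n\le Kd\log n$, since otherwise there is nothing to prove.

  \emph{Step 2: the cost dominates $J_n$.} We have $J_0=0$. If $i<n$ and
  $J_i\le\alpha d$, then~\eqref{pay} holds at all the steps $0,\dots,i$, and
  \[
    J_{i+1}\le\frac{2R_n}{(q-\eps')d}\le\frac{4K}{q}\log n\le\alpha d .
  \]
  By induction, \eqref{good} applies to every $i<n$, and
  \begin{equation}
    \label{RJ}
    R_n\ge\tfrac12(q-\eps')\,d\,J_n .
  \end{equation}

  \emph{Step 3: a potential which decreases slowly.} Let
  $\Psi_i=\ts\cdot D_i\ts$. By the Sherman--Morrison formula and~\eqref{angle},
  \[
    \Psi_{i+1}=\Psi_i-\frac{(\t_i\cdot D_i\ts)^2}{d(1+g_i)}
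    \ge\Psi_i\Big(1-\frac{kg_i}{1+g_i}\Big)\ge\frac{\Psi_i}{1+kg_i}.
  \]
  The last inequality holds because $(1+(1-k)g)(1+kg)\ge1+g$ for $g\ge0$. Since
  $\Psi_0=|A^{-1}\beta|^2\ge rd/(4c^2)$, we obtain
  \begin{equation}
    \label{psilow}
    \Psi_n\ge\frac{rd}{4c^2}\,e^{-kJ_n}.
  \end{equation}

  \emph{Step 4: a small cost forces a small potential.} Let
  $\bar\t=\frac1n\sum_{i<n}\t_i$. By convexity,
  \[
    |\bar\t-\ts|^2\le\frac{2R_n}{(c-c')n},\qquad
    \Lambda_n\ge\frac nd\,\bar\t\bar\t^\top .
  \]
  The second inequality implies $\bar\t\cdot D_n\bar\t\le d/n$. As $D_n\le I$,
  \[
    \Psi_n\le2|\ts-\bar\t|^2+2\,\bar\t\cdot D_n\bar\t
    \le\frac dn\Big(\frac{4K\log n}{c-c'}+2\Big).
  \]
  Comparing with~\eqref{psilow}, we find $kJ_n\ge\log n-\log\log n-C$, where $C$
  only depends on $c$ and $r$. The result follows from~\eqref{RJ}
  and~\eqref{epsprime} when $n_0$ is large enough.
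\end{proof}

\begin{remark}
  The theorem uses the two restrictions built into
  Algorithm~\ref{algo:general}. Each sample provides one gradient: two gradients
  computed with the same sample, as in~\cite{ROOT}, would reveal exact products by
  $A$. Moreover, the values of $H$ enter the estimator but are not used to choose
  the parameters, as is the case for the algorithms of~\cite{LL}.
\end{remark}

\section{Estimation of the optimal parameter with averaged gradients}
\label{sec-upper}

The cost of Algorithm~\ref{algo:avg} is described by the function
\begin{equation}
  \label{phi}
  \phi(\lambda)=\frac a2+\frac{1}{8a\ell(\lambda-\ell)},\qquad\lambda>\ell .
\end{equation}
Let $A>\ell I$ be symmetric. We put
\[
  e_n=\t_n-\ts,\qquad z_n=e_n-2b\,m_n,\qquad x_n=(e_n,z_n),\qquad
  \zeta_n=U_n-Ae_{n-1}.
\]
Since $a+2b=1/(2\ell)$, the recursion~\eqref{rec} reads
$x_n=x_{n-1}+\frac1n\Delta_n$, where
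$\Delta_n=Tx_{n-1}-\frac12x_{n-1}-N\zeta_n$ and
\[
  T(e,z)=\Big(-aAe+\frac z2,\ -\frac{(A-\ell I)e}{2\ell}\Big),\qquad
  Nu=\Big(au,\ \frac{u}{2\ell}\Big).
\]
Expanding the square shows that, for any scalar product on $\R^{2d}$,
\begin{equation}
  \label{energy}
  n\norm{x_n}^2-(n-1)\norm{x_{n-1}}^2
  =2\langle x_{n-1},Tx_{n-1}\rangle-2\langle x_{n-1},N\zeta_n\rangle
  +\frac1n\norm{\Delta_n}^2 .
\end{equation}
We choose the one given by
$\norm{(e,z)}^2=\frac1{2a}\big(|e|^2+\ell\,z\cdot(A-\ell I)^{-1}z\big)$. For
$x=(e,z)$, the cross terms in $\langle x,Tx\rangle$ cancel, and
\begin{equation}
  \label{ident}
  2\langle x,Tx\rangle=-e\cdot Ae,\qquad \norm{Nu}^2=u\cdot\phi(A)u .
\end{equation}

\subsection{Quadratic problems}

\begin{proposition}
  \label{prop:upper}
  Let $\mathcal I\subset(\ell,\infty)$ be a compact interval. There is a constant
  $C$, depending only on $a$, $\ell$ and $\mathcal I$, such that for every
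  quadratic problem whose Hessian has its spectrum in $\mathcal I$, in any
  dimension and for all $n\ge1$, Algorithm~\ref{algo:avg} satisfies
  \[
    \E(R_n)\le\tfrac12\tr\big(\phi(A)\Sigma\big)\log n
    +C\big(|\t_0-\ts|^2+\tr\Sigma\big).
  \]
\end{proposition}
\begin{proof}
  Let $\tau=\tr(\phi(A)\Sigma)$ and $y_n=n\,\E\norm{x_n}^2$. The variable
  $\zeta_n$ is centred, has covariance $\Sigma$ and is independent of $x_{n-1}$.
  Hence $\E\norm{\Delta_n}^2\le\tau+C_1\E\norm{x_{n-1}}^2$, where $C_1$ only
  depends on $a,\ell,\mathcal I$. Summing~\eqref{energy} and using~\eqref{ident},
  \begin{equation}
    \label{gron}
    y_n+2\,\E(R_n)\le\tau(1+\log n)+C_1\norm{x_0}^2
    +C_1\sum_{i=1}^{n-1}\frac{y_i}{i(i+1)} .
  \end{equation}
  Gronwall's lemma gives $y_n\le e^{C_1}(\tau(1+\log n)+C_1\norm{x_0}^2)$. The sum
  in~\eqref{gron} is thus bounded, uniformly in $n$, by a constant times
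  $\tau+\norm{x_0}^2$. As $z_0=e_0$, this is at most a constant times
  $\tr\Sigma+|e_0|^2$.
\end{proof}

\subsection{Randomly truncated version}

In applications $U$ may grow very fast with $\t$. As in~\cite{LL}, we then use the
random truncations of Chen and Zhu~\cite{CZ}. Let $(K_j)_{j\ge0}$ be an increasing
sequence of compact subsets of $\R^{2d}$ such that $(\t_0,0)\in K_0$ and every
ball is contained in some $K_j$. At step $n$, if $j$ resets have occurred so far,
the pair given by~\eqref{rec} is accepted when it lies in $K_j$. Otherwise
$(\t_n,m_n)$ is reset to $(\t_0,0)$. We consider the following assumptions.
\begin{itemize}
  \item[\textbf{(A1)}] The function $v$ is continuously differentiable, tends to
    infinity at infinity, and has no critical point other than $\ts$.
  \item[\textbf{(A2)}] The function $\t\mapsto\E|U(\t,X)|^2$ is locally bounded.
  \item[\textbf{(A3)}] The gradient $\nabla v$ is differentiable at $\ts$, with
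    derivative $A>\ell I$. For some $p\in(2,4]$, $\E|U(\t,X)|^p$ is bounded near
    $\ts$. The covariance matrix of $U(\t,X)$ tends to $\Sigma$ as $\t\to\ts$.
\end{itemize}
Almost sure estimates of the following kind are classical for stochastic
algorithms, see~\cite{LR} and Pelletier~\cite{pel}. We give a proof under the
present assumptions.

\begin{theorem}
  \label{thm:local}
  Under (A1) and (A2), the truncated algorithm is a.s.\ reset finitely many times
  and $(\t_n,m_n)\to(\ts,0)$ a.s. If (A3) holds too, then
  \[
    \limsup_{n\to\infty}\frac{R_n}{\log n}\le\tfrac12\tr\big(\phi(A)\Sigma\big)
    \qquad\text{a.s.}
  \]
\end{theorem}
\begin{proof}
  \emph{Convergence.} Let $\cf_n=\sigma(X_1,\dots,X_n)$,
  $\epsilon_n=U_n-\nabla v(\t_{n-1})$ and $y_n=(\t_n,m_n)$. The pair proposed at
  step $n$ is $\hat y_n=y_{n-1}+\frac1n(h(y_{n-1})+\tilde\epsilon_n)$, with
  \[
    h(\t,m)=(-a\nabla v(\t)-bm,\ \nabla v(\t)-m),\qquad
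    \tilde\epsilon_n=(-a\epsilon_n,\epsilon_n).
  \]
  The function $V(\t,m)=v(\t)-v(\ts)+\frac b2|m|^2$ has compact level sets and
  only vanishes at $(\ts,0)$. Away from this point,
  $\nabla V\cdot h=-a|\nabla v|^2-b|m|^2<0$. By (A2), for every integer $r$, the
  series $\sum_n\frac1n\tilde\epsilon_n\ind{|y_{n-1}|\le r}$ is a martingale
  bounded in $L^2$. We fix a path along which all these series converge.

  Given $\Gamma>0$, choose $r$ so that the centred ball of radius $r$ contains the
  points within distance $1$ of $\{V\le\Gamma\}$. Let
  $w_n=\sum_{i>n}\frac1i\tilde\epsilon_i\ind{|y_{i-1}|\le r}$, which tends to $0$,
  and $y'_n=y_n+w_n$. If $n$ is large and $V(y'_{n-1})\le\Gamma$, then
  $|y_{n-1}|\le r$ and $\hat y_n+w_n=y'_{n-1}+\frac1nh(y_{n-1})$. By uniform
  continuity on compact sets,
  \[
    V(\hat y_n+w_n)=V(y'_{n-1})+\tfrac1n\big((\nabla V\cdot h)(y'_{n-1})+o(1)\big).
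  \]
  Let $u\in(0,\Gamma]$. Separating the cases $V(y'_{n-1})\le u/2$ and
  $V(y'_{n-1})>u/2$, we find $\gamma_u>0$ such that, for $n$ large,
  \begin{equation}
    \label{descent}
    V(y'_{n-1})\le\Gamma\quad\Longrightarrow\quad
    V(\hat y_n+w_n)\le\max\{u,\ V(y'_{n-1})-\gamma_u/n\}.
  \end{equation}
  Take first $u=\Gamma=V(y_0)+1$. If there were infinitely many resets, then after
  a late one we would have $V(y'_n)\le\Gamma$, and the current compact set would
  contain the ball of radius $r$. By~\eqref{descent} and induction, all later
  proposals would lie in this ball and be accepted, a contradiction. So there are
  finitely many resets and $(y_n)_n$ is bounded. Take now
  $\Gamma>\sup_nV(y_n)$. As $\sum1/n=\infty$, \eqref{descent} gives
  $\limsup V(y'_n)\le u$ for every $u\in(0,\Gamma]$. Hence $y_n\to(\ts,0)$.

  \emph{Cost.} For $\eta>0$ small, $\norm x_\eta^2=\norm x^2-\eta\,e\cdot z$
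  defines another scalar product, and
  \begin{align*}
    2\langle x,Tx\rangle_\eta
    &=-e\cdot Ae-\frac\eta2|z|^2+\eta a\,z\cdot Ae
      +\frac{\eta}{2\ell}\,e\cdot(A-\ell I)e\\
    &\le-(1-C\eta)\,e\cdot Ae-\frac\eta4|x|^2,
  \end{align*}
  where $C$ denotes constants which do not depend on $\eta$. Let
  $S_n=\sum_{i<n}|x_i|^2$. Identity~\eqref{energy} holds after the last reset, so
  that a.s.
  \begin{equation}
    \label{pathwise}
    (1-C\eta)\sum_{i<n}e_i\cdot Ae_i+\frac\eta4S_n
    \le-2\sum_{i\le n}\langle x_{i-1},N\zeta_i\rangle_\eta
    +\sum_{i\le n}\frac{\norm{\Delta_i}_\eta^2}{i}+O(1).
  \end{equation}
  By (A3), $\zeta_i=\epsilon_i+o(|e_{i-1}|)$. The martingale
  $\sum_{i\le n}\langle x_{i-1},N\epsilon_i\rangle_\eta$ has bracket $O(S_n)$. By
  the strong law for martingales, the first sum on the right
  of~\eqref{pathwise} is therefore $o(S_n)+O(1)$. By~\eqref{ident}, for $i$ large,
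  \[
    \norm{\Delta_i}_\eta^2\le(1+C\eta)\,\epsilon_i\cdot\phi(A)\epsilon_i
    +C_\eta|x_{i-1}|^2,
  \]
  and $\sum_{i\le n}|x_{i-1}|^2/i=o(S_n)+O(1)$. Chow's theorem
  \cite[Theorem 2.17]{HH} states that a martingale converges a.s.\ on the event
  where the conditional absolute moments of its increments, of some order in
  $[1,2]$, are summable. With the order $p/2$, it shows that
  $\sum_i\frac1i\big(\epsilon_i\epsilon_i^\top
  -\E(\epsilon_i\epsilon_i^\top|\cf_{i-1})\big)$ converges. Hence
  \[
    \sum_{i\le n}\frac1i\,\epsilon_i\cdot\phi(A)\epsilon_i
    =\big(\tr(\phi(A)\Sigma)+o(1)\big)\log n .
  \]
  The terms $o(S_n)$ are absorbed by the left hand side of~\eqref{pathwise}, and
  \[
    \limsup_n\frac1{\log n}\sum_{i<n}e_i\cdot Ae_i
    \le\frac{1+C\eta}{1-C\eta}\,\tr(\phi(A)\Sigma)\qquad\text{a.s.}
  \]
  We let $\eta\to0$ along a sequence and use
  $v(\t_i)-v(\ts)=(\frac12+o(1))\,e_i\cdot Ae_i$.
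\end{proof}

\begin{remark}
  The sequence $(\t_n)_n$ is adapted and converges to $\ts$. The central limit
  theorem and the confidence intervals of
  \cite[Theorem 2.3 and Corollary 2.4]{LL} thus apply to $\xi_n$ as soon as $H$
  meets their assumptions.
\end{remark}

\section{Application to the tuning of adaptive procedures}
\label{sec-appl}

In this section Algorithm~\ref{algo:avg} is started from $\t_0=0$ and is not
truncated. By the \emph{high dimensional regime} we mean that $n\to\infty$ and
that the dimension $d=d_n$ satisfies $d_n/\log n\to\infty$. This includes any
number of samples which is polynomial in the dimension.

\subsection{Exact constants}

\begin{theorem}[Optimal procedure for the Wigner problem]
  \label{thm:exact}
  Consider the Wigner problem with $|\beta|^2=r\sigma^2d$, where $r>0$ is fixed,
  in the high dimensional regime. Algorithm~\ref{algo:avg} with
  \[
    a=\frac1{\sqrt{\mu L}},\qquad\ell=\frac{\mu L}{\mu+L},\qquad
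    \text{that is}\qquad b=\frac14\Big(\frac1{\sqrt\mu}-\frac1{\sqrt L}\Big)^2,
  \]
  satisfies $R_n/(\sigma^2d\log n)\to1/(2\sqrt{\mu L})$ in probability. It thus
  attains the lower bound of Theorem~\ref{thm:lower}.
\end{theorem}
\begin{proof}
  We have $L-\ell=L^2/(\mu+L)$ and $\mu-\ell=\mu^2/(\mu+L)$.
  Hence~\eqref{stieltjes} gives
  \begin{equation}
    \label{value}
    \int\frac{\nu(d\lambda)}{\lambda-\ell}=\frac4{\mu+L},\qquad
    \int\phi\,d\nu=\frac a2+\frac1{2a\mu L}=\frac1{\sqrt{\mu L}} .
  \end{equation}
  Let $\Omega$ be the event that the spectrum of $A$ lies in
  $[(\ell+\mu)/2,2L]$. Its probability tends to one by~\eqref{edge}. On $\Omega$,
  put $Y=2\sqrt{\mu L}\,R_n/(\sigma^2d\log n)$, and put $Y=0$ elsewhere.
  Proposition~\ref{prop:upper}, applied given $A$, and Wigner's theorem show that
  $\limsup\E(Y)\le1$. Theorem~\ref{thm:lower} shows that $\E((1-Y)_+)\to0$.
  Therefore $\E|Y-1|=\E(Y)-1+2\E((1-Y)_+)\to0$.
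\end{proof}

The same constant solves a minimax problem in which no random matrix appears. Fix
$\ell,s,t,r>0$ with $\ell t<s$, and a compact interval
$\mathcal I\subset(\ell,\infty)$. Let $\mathcal C_d$ be the set of quadratic
problems in dimension $d$ such that
\[
  \tr\Sigma\le s,\qquad \tr\big((A-\ell I)^{-1}\Sigma\big)\le t,\qquad
  |\ts|\le r,\qquad \text{the spectrum of $A$ lies in }\mathcal I .
\]
Since $\ell t<s$, the equations $\mu+L=4s/t$ and $\mu L=4\ell s/t$ define two
numbers $\mu<L$. They satisfy $\ell=\mu L/(\mu+L)<\mu$.

\begin{theorem}[Minimax cost]
  \label{thm:minimax}
  Assume that $\mathcal I$ is large enough to contain $[\mu,L]$. In the high
  dimensional regime,
  \[
    \frac1{\log n}\ \inf_{\text{procedures}}\ \sup_{\mathcal C_d}\ \E(R_n)
    \longrightarrow\frac14\sqrt{\frac{st}{\ell}} ,
  \]
  and the limit is attained by Algorithm~\ref{algo:avg} with parameters $\ell$ and
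  $a=\frac12\sqrt{t/(\ell s)}$.
\end{theorem}
\begin{proof}
  For this choice, $2a\ell=\sqrt{\ell t/s}<1$ and, on $\mathcal C_d$,
  \[
    \tfrac12\tr(\phi(A)\Sigma)\le\frac{as}{4}+\frac{t}{16a\ell}
    =\frac14\sqrt{\frac{st}{\ell}}=\frac{s}{2\sqrt{\mu L}} .
  \]
  The upper bound follows from Proposition~\ref{prop:upper}.

  By~\eqref{value}, the right hand side of~\eqref{stieltjes} equals $t/s$ at
  $x=\ell$. It is strictly decreasing in $\mu$ and continuous in $L$. We can thus
  choose $\mu<\mu'<L'<L$, arbitrarily close to $\mu$ and $L$, such that it becomes
  smaller than $t/s$ for the pair $(\mu',L')$. Consider the Wigner problem with
  parameters $\mu'$, $L'$, $\sigma^2=s/d$ and $|\beta|=\mu r$. By~\eqref{edge} and
  Wigner's theorem, it belongs to $\mathcal C_d$ on an event $\Omega$ which only
  depends on $W$ and whose probability tends to one. For any $\eps\in(0,1)$,
  Theorem~\ref{thm:lower} gives, uniformly over all procedures,
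  \[
    \sup_{\mathcal C_d}\E(R_n)\ge\E(R_n{\bf 1}_\Omega)
    \ge(1-o(1))(1-\eps)\,\frac{s}{2\sqrt{\mu'L'}}\,\log n .
  \]
  We conclude by letting $\eps\to0$ and $(\mu',L')\to(\mu,L)$.
\end{proof}

\subsection{The loss against the optimal matrix gain}

Let $\mathcal Q_d$ be the set of quadratic problems in dimension $d$ with
$\mu I\le A\le LI$, $\Sigma\ne0$ and $|\ts|^2\le\tr\Sigma$, where $0<\mu<L$ are
now arbitrary. With $c_\star$ as in~\eqref{cstar}, put
\[
  \mathcal L_n=\inf_{\text{procedures}}\ \sup_{\mathcal Q_d}\
  \frac{\E(R_n)}{c_\star\log n}.
\]

\begin{corollary}
  \label{cor:ratio}
  In the high dimensional regime,
  \[
    \frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}\le\liminf_n\mathcal L_n
    \le\limsup_n\mathcal L_n\le\frac{\kappa}{\sqrt{2\kappa-1}} .
  \]
  The upper bound holds for any sequence of dimensions. It is obtained by
  Algorithm~\ref{algo:avg} with $\ell=\mu/2$ and $a=1/\sqrt{\mu(2L-\mu)}$.
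\end{corollary}
\begin{proof}
  For these parameters $2a\ell=(2\kappa-1)^{-1/2}<1$, and
  \[
    \lambda\phi(\lambda)=\frac{a\lambda}{2}+\frac{\lambda}{2a\mu(2\lambda-\mu)}
  \]
  is convex on $[\mu,L]$ and equals $\kappa/\sqrt{2\kappa-1}$ at both ends. Hence
  $\frac12\tr(\phi(A)\Sigma)\le c_\star\kappa/\sqrt{2\kappa-1}$. As
  $\tr\Sigma\le2Lc_\star$, Proposition~\ref{prop:upper} gives the upper bound.

  For the lower bound, take the Wigner problem with parameters
  $\mu<\mu'<L'<L$, $\sigma=1$ and $|\beta|^2=\mu^2d$. It belongs to
  $\mathcal Q_d$ with probability tending to one. By~\eqref{stieltjes},
  $c_\star/d\to2/(\sqrt{L'}+\sqrt{\mu'})^2$ in probability. Arguing as in the
  previous proof, we get $\liminf\mathcal L_n\ge\rho(\sqrt{L'/\mu'})$, and we let
  $(\mu',L')\to(\mu,L)$.
\end{proof}

The two bounds differ by a factor smaller than $3$. Table~\ref{tab} compares them
with the loss of the best tuned Robbins--Monro algorithm.

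\begin{table}[ht]
  \centering
  \begin{tabular}{cccc}
    \hline
    $\kappa$ & Best gain $a/n$ & Algorithm~\ref{algo:avg} & Lower bound\\
     & $\rho(\kappa)$ & $\kappa/\sqrt{2\kappa-1}$ & $\rho(\sqrt\kappa)$\\
    \hline
    $10$   & 3.03   & 2.29 & 1.37\\
    $100$  & 25.5   & 7.09 & 3.03\\
    $10^4$ & 2500.5 & 70.7 & 25.5\\
    \hline
  \end{tabular}
  \caption{Worst case ratio of the cost to $c_\star\log n$. The entries are values
    of the asymptotic formulas, not simulation results.}
  \label{tab}
\end{table}

\subsection{Linear rules in dimension one}

We call a procedure \emph{linear} if $\t_n=-\sum_{i=1}^n\gamma_{n,i}U_i$ for some
deterministic real numbers $\gamma_{n,i}$, which may depend on the horizon. This
covers the Robbins--Monro algorithm with any deterministic gains, momentum
methods, and rules which draw the gradient at a Ces\`aro or moving window average
of auxiliary iterates. Let $r_n(\lambda)$ be the value of $\E(R_n)$ for the one
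dimensional quadratic problem with $A=\lambda$, $\ts=1/\lambda$ and $\Sigma=1$,
for which $c_\star=1/(2\lambda)$.

This is a problem of control variates. Indeed, let $Y\sim\cn(0,1/(2\lambda))$, let
$S$ be independent of $Y$ and uniform on $\{\pm\sqrt{\lambda/2}\}$, and put
$Z=Y+\ts S$ and $H=Z-\t S$. Then
$U=\partial_\t(H^2)=\lambda(\t-\ts)-2SY$, and $2SY$ is standard normal.

\begin{corollary}
  \label{cor:linear}
  Let $0<\mu<L$ and $\eps\in(0,1)$. There is $n_0$ such that, for all $n\ge n_0$
  and every linear procedure,
  \[
    \max_{\mu\le\lambda\le L}2\lambda\,r_n(\lambda)
    \ge(1-\eps)\,\rho(\sqrt\kappa)\log n .
  \]
\end{corollary}
\begin{proof}
  Let $n_0$ be given by Theorem~\ref{thm:lower} with $r=1$, and fix $n\ge n_0$. We
  use the same coefficients $\gamma_{n,i}$ on the Wigner problem with $\sigma=1$
  and $|\beta|^2=d$. Let $\Omega$ be the event that the eigenvalues $\lambda_j$ of
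  $A$ lie in $[\mu/2,2L]$. In an eigenbasis of $A$ the coordinates evolve
  separately. On $\Omega$, we therefore have
  $\E(R_n|A)=\beta\cdot f(A)\beta+\tr g(A)$, where $f$ and $g$ are continuous
  functions on $(0,\infty)$ which do not depend on $d$, and $f+g=r_n$. By the
  orthogonal invariance of $A$ and Wigner's theorem,
  \[
    \frac1d\,\E(R_n{\bf 1}_\Omega)
    =\E\Big({\bf 1}_\Omega\,\frac1d\sum_jr_n(\lambda_j)\Big)
    \xrightarrow[d\to\infty]{}\int r_n\,d\nu .
  \]
  Theorem~\ref{thm:lower} then gives
  $\int r_n\,d\nu\ge(1-\eps)\log n/(2\sqrt{\mu L})$. It remains to divide by
  $\int\nu(d\lambda)/(2\lambda)=2/(\sqrt L+\sqrt\mu)^2$.
\end{proof}

\subsection{Exponentially long runs}

A non linear procedure can begin by measuring the Hessian. This costs an amount of
order $d^2$, which becomes negligible once $\log n$ is much larger than $d$.

\begin{proposition}
  \label{prop:horizon}
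  Let $0<\mu<L$ and $r,\eps>0$. There are a constant $C$ and, for each $d$, a
  procedure with the following property. For every quadratic problem with
  $\mu I\le A\le LI$, $\Sigma=I$ and $|\ts|^2\le rd$, there is an event $\Omega$
  of probability at least $1-e^{-d/2}$ such that
  \[
    \E(R_n{\bf 1}_\Omega)\le(1+\eps)\,c_\star\log n+Cd^2
    \qquad\text{for all }n\ge1 .
  \]
\end{proposition}
\begin{proof}
  Choose $\eta\in(0,1)$ with $(1-\eta)^{-2}\le1+\eps$, and put $k=3/(\eta\mu)$. The
  first $2d$ parameters are $\pm k\sqrt d$ times the vectors of the canonical
  basis. They cost $O(d^2)$. The corresponding difference quotients of $U$ form
  the matrix $A+\mathbf G/(k\sqrt{2d})$, where $\mathbf G$ has independent
  standard normal entries. Let $\hat A$ be its symmetric part. The event
  $\Omega=\{\norm{\mathbf G}\le3\sqrt d\}$ has probability at least $1-e^{-d/2}$
  by \cite[Theorem II.13]{DS}, and on it
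  $(1-\eta)A\le\hat A\le(1+\eta)A$.

  If $\hat A$ is not positive definite, the procedure stays at $0$. Otherwise it
  restarts its clock and runs the Robbins--Monro algorithm from $0$ with the gain
  $\hat A^{-1}/i$. Condition on a value of $\mathbf G$ in $\Omega$, and let
  $y_i=i\,\E(e_i\cdot\hat Ae_i)$, where $e_i$ is the error after $i$ steps of this
  second phase. As $\hat A-2A\le-(1-\eta)A$, expanding the square gives
  \[
    y_i-y_{i-1}\le-(1-\eta)\,\E(e_{i-1}\cdot Ae_{i-1})
    +\frac1i\Big(\frac{\tr A^{-1}}{1-\eta}+C'\,\E|e_{i-1}|^2\Big),
  \]
  with $C'=L/(1-\eta)$. The argument used for~\eqref{gron} bounds the mean cost of
  the second phase by $(1-\eta)^{-2}c_\star\log n+O(d)$.
\end{proof}

Since $\rho(\sqrt\kappa)>1$, it follows that, for small $\eps$, the condition
$n\le e^{\delta d}$ of Theorem~\ref{thm:lower} can only be improved through the
value of $\delta$.

\section{Conclusion}

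Using one evaluation both to estimate and to learn has a price which the central
limit theorem does not show. For procedures driven by noisy gradients, and for
quadratic problems in which $\log n$ is small compared with the dimension, we have
computed this price exactly for the Wigner problem and for the classes
$\mathcal C_d$. In the worst case over a range of curvatures of ratio $\kappa$, it
is a factor of order $\sqrt\kappa$ on the second order term of the variance.
Adding the mean of the past gradients to the Robbins--Monro step brings the loss
from order $\kappa$ down to this order, with no further evaluation of the payoff.

Some questions remain open. The worst case ratio of Corollary~\ref{cor:ratio} is
only determined within a factor $3$. The constants $\delta$ and $n_0$ of
Theorem~\ref{thm:lower} are not explicit, and we do not know the optimal cost when
$\log n$ is proportional to $d$. Finally, our tunings of Algorithm~\ref{algo:avg}
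need bounds on the curvature at $\ts$, and it would be useful to learn these
during the run.

\end{document}
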